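\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Step}{\mathbf{Step}}
\newcommand{\Gen}{\mathbf{Gen}}
\newcommand{\Sup}{\mathbf{Sup}}
\newcommand{\Def}{\mathbf{Def}}
\newcommand{\Acc}{\mathbf{Acc}}
\DeclareMathOperator{\body}{body}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}

\title{The Evidential Cost of Adjacent Complete Labellings:\\ Near-Linear Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's evidential-based higher-order set argumentation frameworks carry two complete semantics, which agree when there are no support cycles. The additional labellings of the more tolerant one, the adjacent semantics, are meant to describe what future evidence could establish. We ask how much evidence this takes. The \emph{evidential cost} of an adjacent complete labelling is the least number of elements that must receive new evidence for the labelling to become extension-based. The cost is at most the feedback number of the support graph, and it is computable in polynomial time if every support is prima-facie and has a singleton source. Our main result applies as soon as either restriction is dropped: for every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish cost at most $n^{\varepsilon}$ from cost at least $n^{1-\varepsilon}$ in frameworks of size $n$, even without attacks. When attacks are allowed, the same distinction for the most costly labelling of a framework is $\Pi_2^p$-hard. The proof rests on a monotone decoding circuit and does not use the PCP theorem. It also shows that Target Set Selection, and Minimum Monotone Satisfying Assignment for circuits of unbounded depth, are NP-hard to approximate within $n^{1-\varepsilon}$. To our knowledge, only factors $n^{o(1)}$ were previously known for these two problems under standard worst-case assumptions.
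\end{abstract}

\section{Introduction}

In Dung's abstract argumentation \cite{dung1995}, the status of an argument depends on attacks alone. Evidential argumentation \cite{oren2008,polberg2014} adds a second requirement: an accepted argument must be derivable, through supports, from evidence that is taken for granted. Cayrol et al.\ \cite{cayrol2018} extended this requirement to the attacks and supports themselves. Tang \cite{tang2026} recently combined it with sources that are arbitrary sets of elements, obtaining the \emph{evidential-based higher-order set argumentation framework} (EHSAF).

An EHSAF has two complete semantics. The \emph{extension-based} semantics rejects everything that cannot be derived from present evidence. The \emph{adjacent} semantics checks each element only against its immediate attackers and supporters, so a support cycle may sustain itself. Tang proves that every extension-based complete labelling is adjacent complete, and that the converse holds for support-acyclic frameworks. The remaining adjacent labellings are motivated as outcomes that evidence found later could bring about. For two arguments that support each other, one discovery is enough to justify both.

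This motivation suggests a way to extend the equivalence theorem to all frameworks. Given an adjacent complete labelling, one can ask how many elements must receive new evidence before the extension-based semantics admits it. We call this number the \emph{evidential cost} of the labelling, and we call its maximum over all adjacent complete labellings the \emph{evidential gap} of the framework. Tang's theorem says that support-acyclic frameworks have gap zero. In general, the cost separates a position that is a few discoveries away from being justified from one that needs fresh evidence for a large part of its claims.

In this paper we determine how far such an extension can go. There is a general structural upper bound on the cost, and an exact formula for ordinary supports. With either collective or higher-order supports, however, no polynomial-time test can tell the two kinds of position apart, unless $\mathrm{P}=\mathrm{NP}$. Writing $n$ for the size of the framework and fixing any $\varepsilon\in(0,\frac12)$, our contributions are the following.
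\begin{enumerate}
\item We show that the evidential gap is at most the feedback number of the support graph, and that deciding whether it is zero is coNP-complete (Section~\ref{sec:futures}).
\item We compute the cost in polynomial time when all supports are prima-facie and have singleton sources. In general we approximate it within $O(n/\log n)$ (Section~\ref{sec:algorithms}).
\item We prove that it is NP-hard to distinguish cost at most $n^\varepsilon$ from cost at least $n^{1-\varepsilon}$. This holds for attack-free frameworks with only three adjacent complete labellings. It needs either sources of size two or supports that themselves require support. With attacks, the same distinction for the gap is $\Pi_2^p$-hard (Sections~\ref{sec:code}--\ref{sec:hard}).
\item We deduce that Target Set Selection in undirected graphs with thresholds at most two, and Minimum Monotone Satisfying Assignment for circuits of unbounded depth, are NP-hard to approximate within $n^{1-\varepsilon}$ (Section~\ref{sec:instances}).
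\end{enumerate}

The exponent in the last two items is optimal, since ratio $n$ is trivial. The earlier lower bounds known to us for the problems in the last item are factors $n^{o(1)}$ under standard worst-case assumptions \cite{abmp2001,dinur2004,chen2009}, and factors up to $n^{1/2-\varepsilon}$ under an average-case conjecture \cite{charikar2016}.

The main technical step is a polynomial-size \emph{monotone} circuit that recovers all the witnesses encoded in a small set of its inputs. Monotonicity matters because derivation through supports cannot react to the absence of evidence. We encode every prefix of a witness, and recover the witnesses one bit at a time by comparing fingerprints.

Section 2 recalls EHSAFs. Section 3 defines the evidential cost and establishes its basic properties. Section 4 proves the lower bounds. Section 5 compares them with earlier work, and Section 6 concludes.

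\section{Preliminaries}

\subsection{Syntax of EHSAFs}

\begin{defn}[EHSAF \cite{tang2026}]
An EHSAF is a tuple $\F=(\mathbb{A},\mathbb{R}_a,\mathbb{R}_e,\U,\PP)$. The finite set $\U$ of \emph{elements} is the disjoint union of the arguments $\mathbb{A}$, the attacks $\mathbb{R}_a$ and the supports $\mathbb{R}_e$. The elements of $\PP\subseteq\U$ are \emph{prima-facie}. Each attack or support $\rho=(H,x)$ has a non-empty \emph{source} $H\subseteq\U$ and a \emph{target} $x\in\U$.
\end{defn}

We write $\body(\rho)=H\cup\{\rho\}$. The \emph{size} of $\F$ is $|\U|$ plus the total cardinality of all sources. Tang also adds auxiliary elements with fixed labels, such as $\top$ and $\bot$. We omit them, and express their effect by the conventions in Definition~\ref{def:adj}.

The \emph{support graph} has vertex set $\U$ and, for each support $t$, an arc from every member of $\body(t)$ to the target of $t$. A \emph{feedback set} is a set of elements that meets every directed cycle of this graph, including loops. The \emph{feedback number} is the least size of a feedback set. It is zero for support-acyclic frameworks.

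\subsection{Semantics of EHSAFs}

A \emph{labelling} is a map $L:\U\to\{0,\frac12,1\}$. It is determined by its two \emph{level sets} $U_c=\{x\mid L(x)\ge c\}$, where $c\in\{\frac12,1\}$. We use the equational form of the adjacent semantics \cite[Theorem 1]{tang2026}.

\begin{defn}[Adjacent Complete Labelling]\label{def:adj}
For a labelling $L$ and an element $x$, let
\[
A_L(x)=\min_{k\text{ attacks }x}\Bigl(1-\min_{y\in\body(k)}L(y)\Bigr),
\]
where the empty minimum is $1$. Let $B_L(x)=1$ if $x\in\PP$, and otherwise let
\[
B_L(x)=\max_{t\text{ supports }x}\ \min_{y\in\body(t)}L(y),
\]
where the empty maximum is $0$. The labelling is \emph{adjacent complete} if $L(x)=\min\{A_L(x),B_L(x)\}$ for all $x\in\U$.
\end{defn}

For $S\subseteq\U$, put
\[
\Step(S)=\PP\cup\{x\mid \body(t)\subseteq S\text{ for some support }t\text{ of }x\}.
\]
For $Y\subseteq\U$, let $\Gen(Y)$ be the least fixed point of the monotone map $S\mapsto Y\cap\Step(S)$. It is reached in stages from $\varnothing$, and consists of the elements that can be derived from prima-facie elements without leaving $Y$. The set of elements that have a finite support tree with respect to $Y$ \cite[Lemma 1]{tang2026} is therefore $\Sup(Y)=\Step(\Gen(Y))$.

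\begin{defn}[Extension-Based Complete Labelling \cite{tang2026}]
For $S\subseteq\U$, let
\begin{align*}
\Def_a(S)&=\{x\mid \body(k)\subseteq S\text{ for some attack }k\text{ on }x\},\\
\Def(S)&=\Def_a(S)\cup\bigl(\U\setminus\Sup(\U\setminus\Def_a(S))\bigr),\\
\Acc(S)&=\{x\in\Sup(S)\mid \body(k)\cap\Def(S)\ne\varnothing\text{ for all attacks }k\text{ on }x\}.
\end{align*}
The set $S$ is a \emph{complete extension} if $S\cap\Def(S)=\varnothing$ and $\Acc(S)=S$. A labelling $L$ is \emph{extension-based complete} if $U_1$ is a complete extension and $L^{-1}(0)=\Def(U_1)$.
\end{defn}

\section{Evidential Cost and Its Basic Properties}

\subsection{Futures and Seed Sets}\label{sec:futures}

We place no restriction on the form of future evidence, and we charge only for the existing elements that it supports directly.

\begin{defn}[Evidential Cost and Gap]
A \emph{future} of $\F$ is an EHSAF $\F'$ with $\mathbb{A}\subseteq\mathbb{A}'$, $\mathbb{R}_a\subseteq\mathbb{R}_a'$, $\mathbb{R}_e\subseteq\mathbb{R}_e'$ and $\PP\subseteq\PP'$. An element of $\U$ \emph{receives evidence} in $\F'$ if it lies in $\PP'\setminus\PP$ or is the target of a support in $\mathbb{R}_e'\setminus\mathbb{R}_e$. The future \emph{confirms} a labelling $L$ of $\F$ if some extension-based complete labelling of $\F'$ restricts to $L$.

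For an adjacent complete labelling $L$, the \emph{evidential cost} $\cost(\F,L)$ is the least number of elements that receive evidence in a future confirming $L$. The \emph{evidential gap} $\gap(\F)$ is the maximum of $\cost(\F,L)$ over all adjacent complete $L$.
\end{defn}

We first isolate the difference between the two semantics. The following lemma is the EHSAF form of the well-supportedness criterion of logic programming \cite{fages1994,you1994}.

\begin{lem}[Level-Set Criterion]\label{lem:level}
A labelling $L$ is extension-based complete iff it is adjacent complete and $\Gen(U_c)=U_c$ for both $c\in\{\frac12,1\}$.
\end{lem}

\begin{proof}
Put $Y_c=\{x\mid A_L(x)\ge c\}$. Since $\{x\mid B_L(x)\ge c\}=\Step(U_c)$, the condition on the right says that, for both levels,
\begin{equation}\label{eq:level}
U_c=Y_c\cap\Step(U_c)\quad\text{and}\quad\Gen(U_c)=U_c.
\end{equation}

\emph{Level $\frac12$.} Condition \eqref{eq:level} is equivalent to $U_c=\Gen(Y_c)$. Indeed, its first part gives $\Gen(Y_c)\subseteq U_c\subseteq Y_c$, and its second part then gives $U_c=\Gen(U_c)\subseteq\Gen(Y_c)$. Conversely, $\Gen(Y_c)$ is a fixed point of $S\mapsto Y_c\cap\Step(S)$, and all stages of its derivation lie within it.

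Now $Y_{1/2}=\U\setminus\Def_a(U_1)$, so
\[
\U\setminus\Def(U_1)=Y_{1/2}\cap\Sup(Y_{1/2})=\Gen(Y_{1/2}).
\]
Thus \eqref{eq:level} holds for $c=\frac12$ iff $L^{-1}(0)=\Def(U_1)$.

\emph{Level $1$.} Assume $L^{-1}(0)=\Def(U_1)$. Then $U_1\cap\Def(U_1)=\varnothing$ and $\Acc(U_1)=Y_1\cap\Step(\Gen(U_1))$. If \eqref{eq:level} holds for $c=1$, this set equals $U_1$. Conversely, if it equals $U_1$, then $\Gen(U_1)=U_1\cap\Step(\Gen(U_1))=U_1$, and \eqref{eq:level} follows.
\end{proof}

For $X\subseteq\U$, define $\Gen^X$ like $\Gen$, with $\PP\cup X$ in place of $\PP$. We call $X$ a \emph{seed set} for $L$ if $\Gen^X(U_c)=U_c$ at both levels. This can be checked in polynomial time, and every superset of a seed set is a seed set.

\begin{lem}[Futures and Seed Sets]\label{lem:seed}
If $L$ is adjacent complete, then $\cost(\F,L)$ is the least size of a seed set for $L$.
\end{lem}

\begin{proof}
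Let $\F'$ confirm $L$ through a labelling $L'$, and let $X$ be the set of elements that receive evidence. By Lemma~\ref{lem:level}, each level set of $L'$ is derived within itself in $\F'$. In this derivation, an element of $U_c\setminus(\PP\cup X)$ is obtained through a support of $\F$, whose body consists of elements of $U_c$ derived earlier. Induction on the stage gives $U_c\subseteq\Gen^X(U_c)$, so $X$ is a seed set.

Conversely, let $X$ be a seed set. We may discard its members labelled $0$. For each $x\in X$, add a new argument $e_x$ and the support $(\{e_x\},x)$. If $L(x)=\frac12$, also let $e_x$ attack itself. Make all new elements prima-facie. Extend $L$ by giving $e_x$ the label $L(x)$ and the new interactions the label $1$.

The new elements satisfy their equations. The old equations are unaffected, because $L(x)\le B_L(x)$. Both level sets are derived within themselves, since $e_x$ lies in the same level sets as $x$. By Lemma~\ref{lem:level}, this future confirms $L$.
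\end{proof}

By the two lemmas, the cost of $L$ is zero iff $L$ is extension-based complete. Hence $\gap(\F)=0$ iff the two semantics coincide on $\F$. Tang's equivalence theorem \cite[Theorem 3]{tang2026} is the case of feedback number zero in the next result.

\begin{thm}[Feedback Bound]\label{thm:fvs}
Every feedback set is a seed set for every adjacent complete labelling. In particular, $\gap(\F)$ is at most the feedback number of $\F$.
\end{thm}

\begin{proof}
Let $X$ be a feedback set, and suppose that $M=U_c\setminus\Gen^X(U_c)$ is non-empty. Each $x\in M$ lies outside $\PP\cup X$ and satisfies $B_L(x)\ge c$. So $x$ has a support whose body lies in $U_c$. This body meets $M$, since $x$ is not derived. Every member of $M$ thus has a predecessor in $M$, which gives a cycle avoiding $X$.
\end{proof}

\begin{exmp}\label{ex:two}
In Tang's example \cite[Example 1]{tang2026}, two arguments that are not prima-facie support each other through prima-facie supports. The three adjacent complete labellings give both arguments the label $1$, $\frac12$ or $0$. Their costs are $1$, $1$ and $0$. Disjoint copies of this framework attain the bound of Theorem~\ref{thm:fvs} for every feedback number.
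\end{exmp}

A support cycle need not separate the semantics, and it is hard to tell whether it does.

\begin{thm}[Coincidence]\label{thm:conp}
Deciding whether $\gap(\F)=0$ is coNP-complete, even when the support graph has just one cycle.
\end{thm}

\begin{proof}
Membership follows from Lemma~\ref{lem:level}. Given a CNF formula, take one argument for each literal and one for each clause. Complementary literals attack each other, and each clause is attacked by its literals. Add an argument $b$ that attacks itself, supports itself, and has a separate support from each clause. Make all elements except $b$ prima-facie.

Every adjacent complete labelling has $L(b)\le\frac12$. By Lemma~\ref{lem:level}, it fails to be extension-based iff $L(b)=\frac12$ and all clauses are labelled $0$. In that case the literals labelled $1$ are consistent and meet every clause. Conversely, a satisfying assignment extends to such a labelling. So the gap is zero iff the formula is unsatisfiable.
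\end{proof}

\subsection{Computing the Evidential Cost}\label{sec:algorithms}

\begin{thm}[Algorithms]\label{thm:alg}
Let $L$ be an adjacent complete labelling of an EHSAF of size $n\ge2$.
\begin{enumerate}
\item If every support is prima-facie and has a singleton source, then $\cost(\F,L)$ is computable in polynomial time.
\item In general, a seed set of size $O(n/\log n)\cdot\cost(\F,L)$ is computable in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $G_c$ be the digraph on $U_c\setminus\Gen(U_c)$ that has an arc $y\to x$ whenever the support $(\{y\},x)$ belongs to $U_c$. Then $\Gen^X(U_c)$ consists of $\Gen(U_c)$ and the vertices reachable from $X$ in $G_c$. So $X$ is a seed set iff it meets every \emph{initial component} of $G_1$ and of $G_{1/2}$, that is, every strongly connected component with no entering arc.

Suppose that an initial component $K$ of $G_1$ meets an initial component $K'$ of $G_{1/2}$. The set $K$ is strongly connected through supports in $U_{1/2}$. It cannot meet $\Gen(U_{1/2})$, for it would then lie entirely in that set and miss $K'$. Hence $K\subseteq K'$. Any two initial components are therefore disjoint or nested, and the cost is the number of distinct inclusion-minimal ones.

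(2) We use the standard partitioning argument. Split $\U$ into $\lceil\log_2 n\rceil$ parts of size $O(n/\log n)$. Among the at most $2n$ unions of parts, return a smallest seed set. The parts that meet an optimal seed set form one of the candidates.
\end{proof}

\section{Lower Bounds for the Evidential Cost}

Throughout this section, $\varphi(\alpha,u)$ is a CNF formula in two lists of variables, $\alpha$ and $u=(u_1,\dots,u_N)$. Deciding $\forall\alpha\,\exists u\,\varphi$ is $\Pi_2^p$-complete \cite{stockmeyer1976}, and it is NP-complete when $\alpha$ is empty. After adding unused variables to $u$, we may assume that $N$ exceeds any given constant, the length of $\alpha$, and the number of literal occurrences in $\varphi$.

Let $d\ge3$ be an integer. By Bertrand's postulate there are primes $q$ and $p$ with
\[
(2Nd)^d\le q\le2(2Nd)^d,\qquad 2Nq^{2d}<p\le4Nq^{2d}.
\]
Put
\[
m=Nq^d,\qquad r=q^{d-1}.
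\]
We first build a monotone circuit with $m$ main inputs. It accepts some set of at most $q^2$ of them if $\varphi(\alpha,\cdot)$ is satisfiable, and no set of fewer than $r$ otherwise. We then turn this circuit into a framework.

\subsection{Samples and Fingerprints}\label{sec:code}

Identify a word $u\in\{0,1\}^N$ with the polynomial $u(Y)=\sum_ju_jY^{j-1}$. Let $\gamma$ generate $\mathbb{F}_q^\times$.

\begin{defn}[Statistics]
The \emph{statistics} of a word are the following maps:
\begin{itemize}
\item the \emph{samples} $s_y(u)=\bigl(u(y),u(\gamma y),\dots,u(\gamma^{d-1}y)\bigr)\in\mathbb{F}_q^d$, for $y\in\mathbb{F}_q$;
\item the \emph{fingerprints} $f_z(u)=u(z)\in\mathbb{F}_p$, for $z\in\mathbb{F}_p$;
\item the \emph{bits} $\pi_j(u)=u_j\in\mathbb{F}_2$, for $1\le j\le N$.
\end{itemize}
The \emph{code} of $u$ is the set $S(u)=\{s_y(u)\mid y\in\mathbb{F}_q\}$.
\end{defn}

Each statistic is the restriction of an additive map on $\mathbb{Z}^N$. The samples form a folded Reed--Solomon code. The next lemma is a simple case of the list-recovery argument of \cite{parvaresh2005,guruswami2008,guv2009}, and we include its proof for completeness.

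\begin{lem}[Small Sets Contain Few Codes]\label{lem:code}
If $V\subseteq\mathbb{F}_q^d$ and $|V|<r$, then fewer than $q^d$ words $u$ satisfy $S(u)\subseteq V$.
\end{lem}

\begin{proof}
Let $h=\lfloor q/(Nd)\rfloor$. Then $h^d\ge q^d/(2Nd)^d\ge r>|V|$. By counting coefficients, some non-zero $Q\in\mathbb{F}_q[Z_1,\dots,Z_d]$ of degree less than $h$ in each variable vanishes on $V$. If $S(u)\subseteq V$, the polynomial
\[
Q\bigl(u(Y),u(\gamma Y),\dots,u(\gamma^{d-1}Y)\bigr)
\]
has $q$ roots and degree less than $dhN\le q$. It is therefore zero.

Choose $\zeta$ in the algebraic closure of $\mathbb{F}_q$ with $\zeta^{q-1}=\gamma$. Then $\zeta^{q^j}=\gamma^j\zeta$, so $\zeta$ has degree $q-1\ge N$ over $\mathbb{F}_q$. Distinct words thus have distinct values $u(\zeta)$. Moreover, $u(\gamma^j\zeta)=u(\zeta)^{q^j}$. Hence $S(u)\subseteq V$ implies that $u(\zeta)$ is a root of
\[
Q\bigl(Z,Z^q,\dots,Z^{q^{d-1}}\bigr).
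\]
Since $h\le q$, this polynomial has degree less than $q^d$, and it is non-zero by the uniqueness of base-$q$ expansions.
\end{proof}

\begin{lem}[Separating Fingerprints]\label{lem:finger}
For every set $W$ of at most $2q^d$ words, some fingerprint is injective on $W$.
\end{lem}

\begin{proof}
There are fewer than $2q^{2d}$ pairs of distinct words in $W$. Each pair has equal fingerprints for fewer than $N$ values of $z$, and $p>2Nq^{2d}$.
\end{proof}

\subsection{A Monotone Decoding Circuit}

A \emph{monotone circuit} is an acyclic circuit of binary $\wedge$ and $\vee$ gates. Our circuit has $m$ \emph{main inputs} $\xi_{i,v}$, indexed by $I=\{1,\dots,N\}\times\mathbb{F}_q^d$. It also has a \emph{side input} for each literal $\alpha_j$ and each literal $\neg\alpha_j$. We write $\Gamma(T,\alpha)$ for its value when exactly the main inputs in $T\subseteq I$ are true and the side inputs follow the assignment $\alpha$.

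\begin{thm}[Decoding Circuit]\label{thm:circuit}
In time polynomial in $q^d$, one can construct a monotone circuit $\Gamma$ with $O(q^{13d})$ gates and no constants such that, for every assignment $\alpha$:
\begin{enumerate}
\item $\Gamma(I,\alpha)=1$;
\item if $\varphi(\alpha,\cdot)$ is satisfiable, then $\Gamma(T,\alpha)=1$ for some $T$ with $|T|\le q^2$;
\item if $\varphi(\alpha,\cdot)$ is unsatisfiable, then $\Gamma(T,\alpha)=0$ for all $T$ with $|T|<r$.
\end{enumerate}
The implied constants do not depend on $d$.
\end{thm}

\begin{proof}
For $T\subseteq I$, let $T_i=\{v\mid(i,v)\in T\}$. Let $\mathbf{e}_i$ be the $i$th unit word. Define lists of words by $W_0=\{\mathbf{0}\}$ and
\[
W_i^+=W_{i-1}\cup(W_{i-1}+\mathbf{e}_i),\qquad
W_i=\{u\in W_i^+\mid S(u)\subseteq T_i\}.
\]
Thus $W_i$ consists of the words of length $i$, padded with zeros, all of whose prefixes are encoded in $T$. The circuit cannot have a gate for every word. It describes these lists through pairs of statistics instead.

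\medskip\noindent\textbf{Step 1: The gates.}
Let $\sigma,\tau$ range over all statistics, and let $a,b$ range over their respective codomains. Let $E_0(\sigma,a;\tau,b)$ be the constant $1$ if $a=0$ and $b=0$, and the constant $0$ otherwise. For $1\le i\le N$ and $z,w\in\mathbb{F}_p$, define
\begin{align*}
C_i(\sigma,a;\tau,b)&=E_{i-1}(\sigma,a;\tau,b)\vee E_{i-1}\bigl(\sigma,a-\sigma(\mathbf{e}_i);\tau,b-\tau(\mathbf{e}_i)\bigr),\\
K_i(z,w)&=\bigwedge_{y\in\mathbb{F}_q}\ \bigvee_{v\in\mathbb{F}_q^d}\bigl(C_i(f_z,w;s_y,v)\wedge\xi_{i,v}\bigr),\\
E_i(\sigma,a;\tau,b)&=\bigwedge_{z\in\mathbb{F}_p}\ \bigvee_{w\in\mathbb{F}_p}\bigl(K_i(z,w)\wedge C_i(f_z,w;\sigma,a)\wedge C_i(f_z,w;\tau,b)\bigr).
\end{align*}
Say that a word $u$ \emph{matches} $(\sigma,a;\tau,b)$ if $\sigma(u)=a$ and $\tau(u)=b$.

\begin{claim}\label{cl:complete}
For every $T$, if some word in $W_i$ matches $(\sigma,a;\tau,b)$, then $E_i(\sigma,a;\tau,b)=1$.
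\end{claim}

\begin{proof}
The case $i=0$ is the definition. Let $u\in W_i$ with $i\ge1$. By additivity and the induction hypothesis, $C_i$ is true on every tuple matched by $u$. Given $z$, choose $w=f_z(u)$. Then $K_i(z,w)$ is true, because for each $y$ we may take $v=s_y(u)\in T_i$. The other two conjuncts are true as well.
\end{proof}

\begin{claim}\label{cl:sound}
If $|T|<r$ and $E_i(\sigma,a;\tau,b)=1$, then some word in $W_i$ matches $(\sigma,a;\tau,b)$.
\end{claim}

\begin{proof}
The case $i=0$ is the definition. Let $i\ge1$. By additivity and the induction hypothesis, every tuple on which $C_i$ is true is matched by a word in $W_i^+$. We have $|W_{i-1}|<q^d$, trivially if $i=1$ and by Lemma~\ref{lem:code} otherwise. So Lemma~\ref{lem:finger} provides a fingerprint $f_z$ that is injective on $W_i^+$.

Since $E_i(\sigma,a;\tau,b)$ is a conjunction over all fingerprints, there is a value $w$ for this particular $z$ such that
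\[
K_i(z,w)=C_i(f_z,w;\sigma,a)=C_i(f_z,w;\tau,b)=1.
\]
There is then exactly one $u\in W_i^+$ with $f_z(u)=w$, and every true gate $C_i(f_z,w;\cdot,\cdot)$ is matched by this same word. Hence $\sigma(u)=a$ and $\tau(u)=b$. For the same reason, $K_i(z,w)=1$ implies $s_y(u)\in T_i$ for every $y$. Thus $u\in W_i$.
\end{proof}

\noindent\textbf{Step 2: The output.}
Obtain $\Phi(z,w)$ from $\varphi$ by replacing each literal $u_j$ with $E_N(f_z,w;\pi_j,1)$, each literal $\neg u_j$ with $E_N(f_z,w;\pi_j,0)$, and each literal of $\alpha$ with its side input. Put
\[
\Gamma=\Bigl(\bigwedge_{z\in\mathbb{F}_p}\ \bigvee_{w\in\mathbb{F}_p}\bigl(E_N(f_z,w;f_z,w)\wedge\Phi(z,w)\bigr)\Bigr)\vee\bigwedge_{(i,v)\in I}\xi_{i,v}.
\]
The last disjunct gives (1).

For (2), let $\varphi(\alpha,u)$ hold, and let $T_i$ be the code of $(u_1,\dots,u_i,0,\dots,0)$. Then $|T|\le Nq\le q^2$ and $u\in W_N$. By Claim~\ref{cl:complete}, the choice $w=f_z(u)$ makes the $z$th conjunct true, for every $z$.

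For (3), suppose that $|T|<r$ and $\Gamma(T,\alpha)=1$. The last disjunct is false, since $r\le m$. By Lemmas~\ref{lem:code} and~\ref{lem:finger}, some $f_z$ is injective on $W_N$. Take $w$ with $E_N(f_z,w;f_z,w)=\Phi(z,w)=1$. By Claim~\ref{cl:sound}, there is a unique $u\in W_N$ with $f_z(u)=w$, and $E_N(f_z,w;\pi_j,b)=1$ implies $u_j=b$. Every clause of $\varphi$ therefore contains a literal that is true under $(\alpha,u)$. So $\varphi(\alpha,\cdot)$ is satisfiable.

\medskip\noindent\textbf{Step 3: The size.}
There are $p^2+q^{d+1}+2N\le3p^2$ pairs $(\sigma,a)$. Each stage $i$ thus needs $O(p^6)$ binary gates, and the output needs $O(Np^2+m)$. The total is $O(N^7q^{12d})$, which is $O(q^{13d})$ because $q^d\ge N^{d^2}\ge N^7$.

Finally, $\Gamma$ is not a constant function: it is true on $T=I$, and false on $T=\varnothing$ by Claim~\ref{cl:sound}. Propagating the constants $E_0$ therefore removes them all.
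\end{proof}

\subsection{The Grid Framework}

Evidence may be supplied to any element, including the output gate of a circuit. A single copy of $\Gamma$ is therefore useless. We distribute many copies over a grid, so that evidence placed inside a copy is worth at most one grid point.

We represent each gate by an argument that is neither prima-facie nor attacked. A disjunction $x=y\vee y'$ has the prima-facie supports $(\{y\},x)$ and $(\{y'\},x)$. For a conjunction $x=y\wedge y'$ there are two versions.
\begin{itemize}
\item In the \emph{collective version}, $x$ has the prima-facie support $(\{y,y'\},x)$.
\item In the \emph{higher-order version}, $x$ has a support $t=(\{y\},x)$ that is not prima-facie, and $t$ has the prima-facie support $(\{y'\},t)$.
\end{itemize}
In both versions, the adjacent equations label each gate with the maximum or minimum of its operands. They label the prima-facie supports with $1$, and in the higher-order version they give $L(t)=L(y')$. The proofs below apply to both versions.

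\begin{defn}[Grid Framework]
The framework $\F_{\varphi,d}$ consists of the following parts.
\begin{enumerate}
\item For each variable $\alpha_j$, there are two prima-facie \emph{literal arguments} $a_j$ and $\bar a_j$. They attack each other through prima-facie attacks.
\item There is a \emph{grid argument} for each point $x\in I^d$.
\item For each $x\in I^d$ and $1\le\ell\le d$, there is a private copy $\Gamma_{x,\ell}$ of the gates of $\Gamma$. Its main input $\iota\in I$ is the grid argument obtained from $x$ by replacing coordinate $\ell$ with $\iota$. Its side inputs are the literal arguments.
\item A \emph{guard} $g$ and the grid arguments are the outputs of trees of binary gates expressing
\begin{equation}\label{eq:grid}
g=\bigwedge_{x\in I^d}x\ \wedge\ \bigwedge_j(a_j\vee\bar a_j),
\qquad
x=g\wedge\bigvee_{\ell=1}^d\Gamma_{x,\ell}.
\end{equation}
\end{enumerate}
The \emph{block} of a grid argument $x$ consists of $x$, its tree in \eqref{eq:grid}, its $d$ copies of $\Gamma$, and the supports that represent these gates.
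\end{defn}

Distinct blocks are disjoint, and the grid $I^d$ is a feedback set. The size $n$ of the framework is at least $m^d$ and at most $O(d\,m^dq^{13d})$. Since $q^d\le m\le q^{d+1}$ and $d\le q$, for $N$ above an absolute constant we have
\begin{equation}\label{eq:size}
q^{d^2}\le n\le q^{d^2+15d}.
\end{equation}
The framework can be constructed in time polynomial in $n$.

In an adjacent complete labelling, \eqref{eq:grid} gives $L(x)\le L(g)\le L(x)$ for every grid argument $x$. So all grid arguments have the label $L(g)$.

\begin{lem}[True Formulas Give a Small Gap]\label{lem:yes}
If $\forall\alpha\,\exists u\,\varphi$ holds, then $\gap(\F_{\varphi,d})\le q^{3d}$.
\end{lem}

\begin{proof}
Let $L$ be adjacent complete. By \eqref{eq:grid}, there is an assignment $\alpha$ whose true literals all have label at least $L(g)$. By Theorem~\ref{thm:circuit}, choose $T$ with $|T|\le q^2$ and $\Gamma(T,\alpha)=1$. Let $X=T^d\cup\{g\}$, so that $|X|\le q^{3d}$. Fix a level $c$ and put $D=\Gen^X(U_c)$. We claim that $D$ contains every grid argument in $U_c$.

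If $c>L(g)$, there is no such argument. Otherwise $D$ contains $g$, the set $T^d$ and the true literals of $\alpha$. A conjunction with both operands in $D$, or a disjunction with one operand in $D$, lies in $U_c$ by its equation and hence lies in $D$. Suppose that $I^{\ell-1}\times T^{d-\ell+1}\subseteq D$, and let $x\in I^\ell\times T^{d-\ell}$. The main inputs of $\Gamma_{x,\ell}$ indexed by $T$ lie in $D$. So its output lies in $D$, and so does $x$. Induction on $\ell$ proves the claim.

It follows that $D=\Gen^{X\cup I^d}(U_c)$, which equals $U_c$ by Theorem~\ref{thm:fvs}. Thus $X$ is a seed set.
\end{proof}

For an assignment $\alpha$, let $L_\alpha$ label the literal arguments according to $\alpha$, label the grid arguments with $1$, and label the remaining elements as their equations dictate. It satisfies \eqref{eq:grid} by Theorem~\ref{thm:circuit}(1), so it is adjacent complete. The next proof uses the polynomial argument of Balister, Bollob\'as, Lee and Narayanan for line percolation \cite{balister2018}.

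\begin{lem}[False Formulas Give a Costly Labelling]\label{lem:no}
If $\varphi(\alpha,\cdot)$ is unsatisfiable, then $\cost(\F_{\varphi,d},L_\alpha)\ge r^d=q^{d^2-d}$.
\end{lem}

\begin{proof}
Suppose that $X$ is a seed set with $|X|<r^d$. Let $X'$ be the set of grid arguments whose blocks meet $X$, so that $|X'|<r^d$. Identify $I$ with $\{1,\dots,m\}$. By counting coefficients, some non-zero real polynomial $Q$ in $d$ variables, of degree less than $r$ in each, vanishes on $X'$. Since $r\le m$, it does not vanish on the whole grid.

Every grid argument enters $\Gen^X(U_1)$ at some stage. Among those with $Q(x)\ne0$, choose one that enters first. Its block contains no seed, so the gates of this block enter only through their operands. The only literal arguments in $U_1$ are the true literals of $\alpha$. Hence, for some $\ell$, we have $\Gamma(T,\alpha)=1$, where $T$ indexes the main inputs of $\Gamma_{x,\ell}$ that entered before $x$.

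By Theorem~\ref{thm:circuit}(3), $|T|\ge r$. By the choice of $x$, the polynomial $Q$ vanishes at these points, and they all lie on the line through $x$ in direction $\ell$. The restriction of $Q$ to this line has degree less than $r$, so it is zero. This contradicts $Q(x)\ne0$.
\end{proof}

\subsection{Hardness of Approximation}\label{sec:hard}

By \eqref{eq:size}, the bounds in Lemmas~\ref{lem:yes} and~\ref{lem:no} satisfy
\begin{equation}\label{eq:gap}
q^{3d}\le n^{3/d},\qquad q^{d^2-d}\ge n/q^{16d}\ge n^{1-16/d}.
\end{equation}

\begin{thm}[Inapproximability of the Evidential Cost]\label{thm:main}
Fix $\varepsilon\in(0,\frac12)$. Given an EHSAF $\F$ of size $n$ and an adjacent complete labelling $L$, it is NP-hard to distinguish
\[
\cost(\F,L)\le n^\varepsilon\qquad\text{from}\qquad\cost(\F,L)\ge n^{1-\varepsilon}.
\]
This holds even if $\F$ has no attacks, has exactly three adjacent complete labellings, and $L$ labels every element with $1$. In addition, one may require either of the following:
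\begin{enumerate}
\item every support is prima-facie and leads from at most two arguments to an argument;
\item the source of every support is a single argument.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $d\ge16/\varepsilon$, and let $\varphi(u)$ be an instance of satisfiability, so that $\alpha$ is empty. For fixed $d$, the framework $\F_{\varphi,d}$ is constructed in time polynomial in $N$, and it has no attacks. Its collective version satisfies (1), and its higher-order version satisfies (2).

Since there are no constants, an adjacent complete labelling gives every gate the common label of the grid. Each of the values $0,\frac12,1$ yields exactly one such labelling. Let $L$ be the one with value $1$. If $\varphi$ is satisfiable, its cost is at most $n^\varepsilon$ by Lemma~\ref{lem:yes} and \eqref{eq:gap}. Otherwise its cost is at least $n^{1-\varepsilon}$ by Lemma~\ref{lem:no} and \eqref{eq:gap}.
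\end{proof}

Thus neither hypothesis of Theorem~\ref{thm:alg}(1) can be dropped, and the exponent of $n$ in Theorem~\ref{thm:alg}(2) cannot be lowered, unless $\mathrm{P}=\mathrm{NP}$. The hard frameworks have the same three outcomes as Example~\ref{ex:two}. The difficulty lies entirely in the amount of evidence needed to reach them.

\begin{cor}
Fix $\delta\in(0,\frac13)$. Unless every problem in NP can be solved in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$, no polynomial-time algorithm approximates the evidential cost within $n/2^{(\log_2 n)^{2/3+\delta}}$.
\end{cor}

\begin{proof}
By Lemmas~\ref{lem:yes} and~\ref{lem:no} and by \eqref{eq:gap}, any ratio below $n/q^{19d}$ decides the satisfiability of $\varphi$. Choose an integer $k\ge1$ with $(2k+1)/(3k+1)<\frac23+\delta$, and put $d=\lceil(\log_2N)^k\rceil$. Then $\log q=\Theta(d\log N)$, so
\[
\log n=\Theta\bigl((\log N)^{3k+1}\bigr),\qquad \log q^{19d}=O\bigl((\log N)^{2k+1}\bigr).
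\]
The reduction takes quasi-polynomial time, and $q^{19d}<2^{(\log_2n)^{2/3+\delta}}$ for large $N$.
\end{proof}

Estimating the distance between the two semantics as a whole is hard for the next level of the polynomial hierarchy.

\begin{thm}[Inapproximability of the Evidential Gap]\label{thm:pi2}
Given an EHSAF $\F$ and an integer $k$, deciding whether $\gap(\F)\le k$ is $\Pi_2^p$-complete. For each fixed $\varepsilon\in(0,\frac12)$, it is already $\Pi_2^p$-hard to distinguish $\gap(\F)\le n^\varepsilon$ from $\gap(\F)\ge n^{1-\varepsilon}$. This holds under either restriction (1) or (2) of Theorem~\ref{thm:main}, and with attacks only within disjoint pairs of arguments.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:seed}, $\gap(\F)\le k$ says that every adjacent complete labelling has a seed set of size at most $k$. This is a $\Pi_2^p$ condition. For hardness, fix $d\ge16/\varepsilon$, map $\forall\alpha\,\exists u\,\varphi$ to $\F_{\varphi,d}$, and apply Lemmas~\ref{lem:yes} and~\ref{lem:no} together with \eqref{eq:gap}.
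\end{proof}

\subsection{Key Instances outside Argumentation}\label{sec:instances}

In \emph{Target Set Selection}, each vertex of an undirected graph has a threshold, and it becomes permanently active once that many of its neighbours are active. The task is to find a smallest initially active set that eventually activates all vertices. In \emph{Minimum Monotone Satisfying Assignment}, the task is to find an accepted input with the fewest ones for a given monotone circuit.

\begin{cor}\label{cor:tss}
For every fixed $\varepsilon\in(0,1)$, the following problems are NP-hard to approximate within $n^{1-\varepsilon}$:
\begin{enumerate}
\item Target Set Selection on $n$-vertex graphs with thresholds in $\{1,2\}$;
\item Minimum Monotone Satisfying Assignment on circuits of unbounded depth with $n$ inputs and gates in total.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Take the collective version of $\F_{\varphi,d}$ with $\alpha$ empty. Make each argument a vertex. Its threshold is $2$ if it is a conjunction of two distinct operands, and $1$ otherwise. For each distinct operand $y$ of a gate $x$, insert a one-way gadget of the kind used by Chen \cite{chen2009}. It has four new vertices $v_1,v_2,v_3,v_4$, with thresholds $1,1,1,2$, and the edges
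\[
yv_1,\quad v_1v_2,\quad v_1v_3,\quad v_2v_4,\quad v_3v_4,\quad v_4x.
\]
Activating $y$ activates all four new vertices. So any of them can be replaced by $y$ in a target set. If none of them is initially active, the first to become active must be $v_1$, and it must be activated by $y$. Thus, starting from a set of arguments, activation spreads among the arguments exactly as derivation does. The minimum size of a target set therefore equals the cost of the labelling that is identically $1$.

The number of vertices is linear in the size of the framework. By \eqref{eq:gap}, the ratio between the two cases is $\Omega(n^{1-19/d})$, and it suffices to take $d>19/\varepsilon$.

(2) Again let $\alpha$ be empty. Put $\Gamma^{(1)}=\Gamma$, and obtain $\Gamma^{(j+1)}$ from $\Gamma$ by replacing each input with a copy of $\Gamma^{(j)}$ on fresh inputs. The optimum of $\Gamma^{(d)}$ is the $d$th power of the optimum of $\Gamma$. It is at most $q^{2d}$ if $\varphi$ is satisfiable, and at least $q^{d^2-d}$ otherwise. The circuit has $m^d$ inputs and $O(m^{d-1}q^{13d})$ gates, so \eqref{eq:size} and \eqref{eq:gap} hold for it as well.
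\end{proof}

\section{Related Work}

\subsection{Evidential Support and Support Cycles}

The frameworks, the two semantics and the reading of adjacent labellings in terms of future evidence are due to Tang \cite{tang2026}, building on \cite{oren2008,polberg2014,cayrol2018}. Tang compares the semantics by an acyclicity condition and a counterexample. The evidential gap measures their difference on every framework.

The distinction parallels that between supported and stable models of logic programs. Their agreement in the absence of positive cycles is due to Fages \cite{fages1994}, and three-valued justified models were studied by You and Yuan \cite{you1994}. Alfano et al.\ \cite{alfano2024} relate cyclic supports in recursive bipolar frameworks to logic programs. Section 3 uses standard reasoning from this tradition.

Changing a framework to obtain a desired outcome is the subject of enforcement \cite{baumann2010}. In our setting the desired labelling already satisfies every local condition, and only its derivation from evidence is missing.

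\subsection{Hardness of Approximation}

Subpolynomial hardness factors for Minimum Monotone Satisfying Assignment were obtained from the PCP theorem by Alekhnovich, Buss, Moran and Pitassi \cite{abmp2001} and by Dinur and Safra \cite{dinur2004}. Chen \cite{chen2009} proved that Target Set Selection cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Charikar, Naamad and Wirth \cite{charikar2016} raised this factor to $n^{1/2-\varepsilon}$ under the Planted Dense Subgraph conjecture. Corollary~\ref{cor:tss} gives $n^{1-\varepsilon}$ assuming only $\mathrm{P}\ne\mathrm{NP}$. The bounds of \cite{abmp2001,dinur2004} also apply to formulas of constant depth, which our proof does not cover.

\paragraph{Comparison with Umans' reduction}
\begin{itemize}
\item \emph{Connection}: Umans \cite{umans1999} obtained polynomial hardness factors without PCPs by encoding witnesses with dispersers, so that a small set contains few encodings. Lemma~\ref{lem:code} serves the same purpose here.
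\item \emph{Difference}: The monotone sets in that work are given by nondeterministic circuits, which can guess the encoded witness. Theorem~\ref{thm:circuit} recovers the witness using conjunctions and disjunctions alone.
\end{itemize}

\paragraph{Comparison with Marx's reduction}
\begin{itemize}
\item \emph{Connection}: Marx \cite{marx2013} places a conjunction over a family of hash functions inside a monotone circuit, and uses an injective member in the analysis. Our conjunction over fingerprints follows this idea.
\item \emph{Difference}: That reduction is exponential in the size of the solution, and yields parameterized inapproximability. Encoding all prefixes and pruning the list after each bit keeps our circuit polynomial.
\end{itemize}

The code in Section~\ref{sec:code} comes from \cite{parvaresh2005,guruswami2008,guv2009}. The bound $r^d$ for activating a grid line by line comes from \cite{balister2018}. The new ingredients are the decoding circuit and the use of the grid to protect it against seeds at internal gates.

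\section{Conclusion}

Every adjacent complete labelling is confirmed by some future, and it suffices to supply evidence to a feedback set of the support graph. This extends Tang's equivalence theorem to all EHSAFs. The exact amount of evidence is easy to compute for prima-facie supports with singleton sources. With either collective or higher-order supports, it is NP-hard to approximate within $n^{1-\varepsilon}$. With attacks as well, approximating its maximum over all labellings is $\Pi_2^p$-hard.

Two questions remain open. Our hard frameworks use derivations of polynomial length, and we do not know whether the same factor holds when derivations must have bounded depth. We also do not know whether it is NP-hard to distinguish cost at most $n^\varepsilon$ from cost $\Omega(n)$.

\end{document}
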